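\documentclass[10pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GA}{\mathrm{GA}}
\newcommand{\NPO}{\mathrm{NPO}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Divergence Speed in Unlearning: One Induction for\\ Gradient Ascent and Negative Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient ascent (GA) and Negative Preference Optimization (NPO) are two standard ways to make a trained model forget part of its data. The main theorem of \citet{zhang2024npo} separates them in logistic regression with nearly orthogonal inputs: the distance from the initial model grows linearly in the number of steps under GA, and logarithmically under NPO. The original proof treats the two methods separately, and handles NPO by a three-part induction and a comparison with differential equations.

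We give a short proof of the full theorem. After a change of variable, every forget example advances by an amount of the same order at every step. A single induction proves this for all inverse temperatures $\beta\ge0$, with GA as the case $\beta=0$. The proof gives explicit constants and allows a wider range of stepsizes.
\end{abstract}

\section{Introduction}

Language models can reproduce text from their training data, including text that should never have been learned \citep{carlini2021}. Machine unlearning \citep{cao2015} asks how to remove the effect of such data without training again. A common approach is gradient ascent (GA) on the prediction loss of the unwanted examples \citep{jang2022}. However, GA keeps pushing on an example after it has been forgotten, and the model soon becomes useless.

\citet{zhang2024npo} named this failure \emph{catastrophic collapse}. As a remedy they proposed Negative Preference Optimization (NPO), a one-sided form of Direct Preference Optimization \citep[DPO;][]{rafailov2023}, which damps the gradient of an example as its likelihood falls. Their Theorem~2 quantifies the damping in a logistic model: after $t$ steps, GA is at distance of order $t$ from the initial model, and NPO is at distance of order $\log t$.

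The theorem is more precise than these orders of growth. Its bounds hold at every step, its constants do not depend on the sample size or the dimension, and the two bounds for NPO have the \emph{same} coefficient in front of the logarithm. In this paper we prove all of this from one inequality, whose induction step takes a few lines.

\paragraph{Contributions and outline.}
\begin{itemize}[leftmargin=*]
\item We write GA and NPO as one iteration indexed by $\beta\ge0$ (Section~\ref{sec:prelim}), and describe a variable in which this iteration advances linearly for every $\beta$ (Section~\ref{sec:linear}).
\item We state the divergence theorem, with the stepsize condition for NPO relaxed from $\eta\le1$ to $\eta\le n$, where $n$ is the size of the forget set (Section~\ref{sec:theorem}).
\item We prove both halves of the theorem with one induction (Appendix~\ref{app:proofs}). The proof uses elementary calculus and no result from the literature.
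\end{itemize}

\subsection{Related work}

The closest work is the proof in Appendix~A of \citet{zhang2024npo}, which is the only earlier proof of the theorem that we know of. It expands the iterates in the span of the inputs and proves one lemma for GA and another for NPO, each by its own induction. The hypothesis for NPO has three parts: monotonicity of the trajectory, and two forms of a logarithmic envelope. The envelope is propagated by interpolating between iterates and comparing with two ordinary differential equations (ODEs). We keep two ideas from that proof, and derive both below: the gradient weight is exponential in the logit displacement up to constants, and the diagonal of the Gram matrix dominates the update while the weights are comparable. The expansion, the monotonicity hypothesis, the second envelope, the interpolation, the ODE comparison and the separate lemma for GA are not needed.

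Similar dynamics arise in ordinary training on separable data, where the parameter grows logarithmically \citep{soudry2018}. For nearly orthogonal inputs, \citet{chatterji2021} bound the ratio of the losses of any two examples, by an induction that distinguishes whether this ratio is small or large. \citet{frei2023} and \citet{kou2023} prove such bounds for two-layer networks. \citet[Lemma~5.3]{kou2023} also show that a scalar sequence with increments of order $e^{-x_t}$ grows like $\log t$; the last display of our induction is a one-step form of that estimate. The exponential substitution itself is classical separation of variables, and appears for the DPO margin in \citet{xu2026}. Our contribution is to run the induction for the coupled system in the substituted variable. The growth bound then gives the ratio bound in one line, and GA requires no further argument.

Later work on unlearning examines the NPO weight and proposes alternatives to it \citep{fan2025,wang2025}. We consider only the original two objectives.

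\section{Preliminaries on GA and NPO}\label{sec:prelim}

\paragraph{The logistic model.}
The forget set is $\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\{0,1\}$, and $X\in\R^{n\times d}$ is the matrix with rows $x_i^\top$. The model is $\pi_\theta(y=1\mid x)=\sigma(\ip{x}{\theta})$, where $\sigma(s)=1/(1+e^{-s})$. Unlearning starts at $\theta_\init$, which is also the reference model. We abbreviate
\[
p_i=\pi_\theta(y_i\mid x_i),\qquad q_i=\pi_{\theta_\init}(y_i\mid x_i),
\]
and measure distances by $\|v\|_{X^\top X}=\|Xv\|_2$.

\paragraph{The two losses.}
For an inverse temperature $\beta>0$, the empirical losses are
\[
\Loss_\GA(\theta)=\frac1n\sum_{i=1}^n\log p_i,
\qquad
\Loss_{\NPO,\beta}(\theta)=\frac{2}{\beta n}\sum_{i=1}^n\log\big(1+(p_i/q_i)^\beta\big).
\]
Gradient descent on them, from $\theta_\init$ with stepsize $\eta>0$, produces the iterates $\theta^{(t)}_\GA$ and $\theta^{(t)}_\NPO$.

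\paragraph{One iteration for both methods.}
By the chain rule, a step of NPO is
\begin{equation}\label{eq:step}
\theta\ \longmapsto\ \theta-\frac{\eta}{n}\sum_{j=1}^n\frac{2}{1+(q_j/p_j)^\beta}\,\nabla_\theta\log p_j .
\end{equation}
At $\beta=0$ the fraction inside the sum equals $1$, and \eqref{eq:step} is exactly a step of GA. It therefore suffices to study \eqref{eq:step} for $\beta\ge0$.

\section{Linearizing the Unlearning Dynamics}\label{sec:linear}

We first describe the idea informally. Let $u_i$ be the distance that the logit of example $i$ has moved away from its label. The gradient weight of this example is of order $e^{-\beta u_i}$. If the inputs were orthogonal, a step would therefore increase $u_i$ by an amount of order $(\eta/n)e^{-\beta u_i}$.

\paragraph{The change of variable.}
We measure progress by the function whose derivative cancels this damping:
\begin{equation}\label{eq:Phi}
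\Phi(u)=\int_0^u e^{\beta s}\,ds,
\qquad\text{so that}\qquad
e^{\beta u}=1+\beta\,\Phi(u).
\end{equation}
For orthogonal inputs, every step increases $\Phi(u_i)$ by an amount of order $\eta/n$. Hence $\Phi(u_i)$ grows linearly. This means linear growth of $u_i$ when $\beta=0$, and logarithmic growth when $\beta>0$.

\paragraph{Interaction between examples.}
For nearly orthogonal inputs, the danger is that an example with a large weight overwhelms one with a small weight. By \eqref{eq:Phi}, the reciprocal of a weight is of order $1+\beta\Phi(u_i)$. So if all the $\Phi(u_i)$ have grown linearly up to now, all the weights are comparable. The interaction is then a small perturbation, and linear growth continues for one more step.

\subsection{Divergence speed of GA and NPO}\label{sec:theorem}

We express near orthogonality by the condition
\begin{equation}\label{eq:orth}
\sum_{j\ne i}|\ip{x_i}{x_j}|\le C_0\qquad\text{for every }i\in[n].
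\end{equation}

\begin{theorem}[Linear and logarithmic divergence]\label{thm:main}
Let $B_\theta,b_x,B_x>0$, and assume that $\|\theta_\init\|_2\le B_\theta$ and $b_x\le\|x_i\|_2\le B_x$ for every $i\in[n]$.
\begin{itemize}[leftmargin=*]
\item \textbf{(GA)} There are $C_0,C_1,C_2>0$, depending only on $(B_\theta,b_x,B_x)$, for which \eqref{eq:orth} implies, for all $\eta>0$ and $t\ge1$,
\[
C_1\,n^{-1/2}\eta t\ \le\ \|\theta^{(t)}_\GA-\theta_\init\|_{X^\top X}\ \le\ C_2\,n^{-1/2}\eta t .
\]
\item \textbf{(NPO)} There are $C_0,C_1,C_2,C_3>0$, depending only on $(B_\theta,b_x,B_x,\beta)$, for which \eqref{eq:orth} implies, for all $0<\eta\le n$ and $t\ge1$,
\[
C_1\sqrt n\,\log\Big(1+\frac{C_2\eta t}{n}\Big)\ \le\ \|\theta^{(t)}_\NPO-\theta_\init\|_{X^\top X}\ \le\ C_1\sqrt n\,\log\Big(1+\frac{C_3\eta t}{n}\Big).
\]
\end{itemize}
\end{theorem}

Appendix~\ref{app:proofs} gives the proof and the values of the constants.

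\paragraph{Comparison with the original statement.}
Theorem~\ref{thm:main} contains Theorem~2 of \citet{zhang2024npo}. The conclusions are identical, their hypothesis $\max_{i\ne j}|\ip{x_i}{x_j}|\le C_0/n$ implies \eqref{eq:orth}, and their hypothesis $\eta\le1$ for NPO implies $\eta\le n$. They also assume that $n\le d$ and that $XX^\top$ is invertible. We do not use these assumptions, which in any case follow from \eqref{eq:orth} when $C_0<b_x^2$.

\paragraph{The range of stepsizes.}
The condition $\eta\le n$ is optimal up to a constant factor. For orthogonal inputs, the first step of NPO moves every logit by at least $b_x^2\,\sigma(-B_xB_\theta)\,\eta/n$. This exceeds $C_1\log(1+C_3\eta/n)$ once $\eta/n$ is large.

\section{Conclusion}

The linear divergence of GA and the logarithmic divergence of NPO are one statement: $\Phi(u_i)$ grows linearly for every forget example. In this form the statement is its own induction hypothesis. The proof uses the loss only through upper and lower bounds on the gradient weight, so it may be useful for other reweighted forms of gradient ascent. Strongly correlated inputs, and objectives with a retain loss, are not covered by the argument.

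\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\beta\ge0$ and run \eqref{eq:step} from $\theta_\init$. Put
\[
h=\eta/n,\qquad z_i=(1-2y_i)\,x_i,\qquad u_i=\ip{z_i}{\theta-\theta_\init}.
\]
Since $z_i=\pm x_i$, we have $\|\theta-\theta_\init\|_{X^\top X}=\|u\|_2$. Also $p_i=1/(1+e^{\ip{z_i}{\theta}})$, so $\nabla_\theta\log p_i=-(1-p_i)z_i$. One step therefore changes $u_i$ by
\begin{equation}\label{eq:Delta}
\Delta_i=h\sum_{j=1}^n\ip{z_i}{z_j}\,w_j,
\qquad\text{where}\quad
w_j=\frac{2(1-p_j)}{1+(q_j/p_j)^\beta}\in(0,2).
\end{equation}

Let $\delta=\sigma(-B_xB_\theta)$, so that $1-q_i\ge\delta$, and note that $q_i/p_i=q_i+(1-q_i)e^{u_i}$. If $u_i\ge0$, then $\delta e^{u_i}\le q_i/p_i\le e^{u_i}$, so the denominator of $w_i$ lies between $\delta^\beta e^{\beta u_i}$ and $2e^{\beta u_i}$. Its numerator lies between $2\delta$ and $2$, because $p_i\le q_i$. Hence
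\begin{equation}\label{eq:weight}
\delta\ \le\ e^{\beta u_i}w_i\ \le\ K:=2\delta^{-\beta}\qquad\text{whenever }u_i\ge0 .
\end{equation}
Define
\[
a=\tfrac12\,b_x^2\,\delta,\qquad
A=\tfrac32\,B_x^2\,K\,e^{3\beta B_x^2},\qquad
C_0=\frac{a^2}{KA}.
\]
These constants depend only on $(B_\theta,b_x,B_x,\beta)$, and $a\le A$. The next lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Linear growth of $\Phi$]\label{lem:linear}
Assume \eqref{eq:orth}, and assume that $\beta=0$ or $h\le1$. Then
\begin{equation}\label{eq:invariant}
a\,ht\ \le\ \Phi\big(u_i^{(t)}\big)\ \le\ A\,ht\qquad\text{for all }i\in[n]\text{ and }t\ge0 .
\end{equation}
\end{lemma}

For $\beta=0$ we have $\Phi(u)=u$, so every $u_i^{(t)}$ lies in $[aht,Aht]$. Taking the Euclidean norm over the $n$ coordinates gives the claim for GA, with $C_1=a$ and $C_2=A$. For $\beta>0$, \eqref{eq:Phi} turns \eqref{eq:invariant} into
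\[
\tfrac1\beta\log(1+\beta a\,ht)\ \le\ u_i^{(t)}\ \le\ \tfrac1\beta\log(1+\beta A\,ht).
\]
Taking the norm gives the claim for NPO, with $C_1=1/\beta$, $C_2=\beta a$ and $C_3=\beta A$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:lemma}

At $t=0$ all three terms of \eqref{eq:invariant} vanish. Suppose that \eqref{eq:invariant} holds at time $t$ for every $i$, and drop the superscript. Then every $u_i$ is nonnegative, so \eqref{eq:weight} applies. Together with \eqref{eq:Phi} and $a\le A$, it gives, for all $i$ and $j$,
\[
\frac{w_j}{w_i}
\ \le\ \frac K\delta\cdot\frac{e^{\beta u_i}}{e^{\beta u_j}}
\ \le\ \frac K\delta\cdot\frac{1+\beta A\,ht}{1+\beta a\,ht}
\ \le\ \frac{KA}{\delta a}
\ =\ \frac{b_x^2}{2C_0}.
\]
By \eqref{eq:orth}, the terms $j\ne i$ of the sum in \eqref{eq:Delta} therefore total at most $\frac12b_x^2w_i$ in absolute value. The term $j=i$ is $\|x_i\|_2^2\,w_i$. Thus
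\[
\tfrac12\,b_x^2\,h\,w_i\ \le\ \Delta_i\ \le\ \tfrac32\,B_x^2\,h\,w_i .
\]
In particular $0<\Delta_i\le3B_x^2h$, and so $\beta\Delta_i\le3\beta B_x^2$, since $\beta=0$ or $h\le1$. Multiply the last display by $e^{\beta u_i}$ and use \eqref{eq:weight}. This gives the two outer inequalities in
\[
a\,h\ \le\ e^{\beta u_i}\Delta_i\ \le\ \int_{u_i}^{u_i+\Delta_i}e^{\beta s}\,ds\ \le\ e^{\beta\Delta_i}\,e^{\beta u_i}\Delta_i\ \le\ A\,h ,
\]
and the two inner ones hold because the integrand is nondecreasing. The integral equals $\Phi(u_i^{(t+1)})-\Phi(u_i^{(t)})$, so \eqref{eq:invariant} holds at time $t+1$. \qed

\end{document}
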